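# Minimax Limits of Batch Sample-wise Stochastic Optimal Control in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulated paths are needed to solve a strongly convex stochastic optimal control (SOC) problem. The controls are deterministic, the noise is one Brownian motion, and the diffusion depends on the control but not on the state. With $N$ time steps and $Q$ paths, the batch sample-wise method of Sun and Bao has mean square error of order $N/Q+N^{-2}$, where the factor $N$ comes from estimating the $Z$ component of the adjoint equation. We determine how far this factor can be reduced when constants must be uniform in the state dimension $d$ and the control dimension $k$.

For methods that observe costs and gradients along fresh paths, the resulting rate $Q^{-2/3}$ is optimal up to a factor $\log^3Q$, even for data that are Lipschitz in time. Hessian-vector products allow an improvement. If the diffusion and the optimal control are $\alpha$-Hölder in time, the factor $N$ can be replaced by
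$$V_\alpha(r)=\Big(\sum_{j=1}^r j^{-1/2-\alpha}\Big)^2,\qquad r=\min\{N,d,k\}.$$
For $\alpha\le1/2$, large $r$, and budgets between $r$ and any fixed power of $r$, no adaptive method using values, gradients and Hessian-vector products does better by more than a constant factor.

## 1 Introduction

The stochastic maximum principle (SMP) expresses the gradient of an SOC problem through a backward equation for a pair $(Y,Z)$. Sample-wise methods [1, 2] avoid solving this equation. They run a backward recursion along each simulated path and estimate $Z$ by
$$Z_n=Y_{n+1}\Delta W_n/h,\qquad h=1/N.$$
This estimate has variance of order $N$. Sun and Bao [3] average it over batches of size $M=N$ and obtain mean square error $\mathcal O(1/K+1/N^2)$ after $K$ iterations. Accuracy $\varepsilon$ then costs $Q=MK\sim\varepsilon^{-3}$ paths. They present the analysis in dimension one, apply the method in dimension 100, and leave variance reduction for $Z$ as future work. The same variance term appears in the fractional extension [4].

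We ask how much variance reduction is possible with constants that do not depend on the dimension. Cost is measured by the number $Q$ of queries to the terminal cost, and a simulated path uses one query. Under the assumptions of Section 2, our main results are the following.

1. **Fresh paths.** Every method that uses only values and gradients along fresh paths has worst-case mean square error at least $c\min\{N,Q^{1/(1+2\alpha)}\}/(Q\log^3Q)$. This holds for large $Q$, $N\ge25\log Q$ and $d,k\ge3Q$ (Theorem 5.4). It covers any control variate or regression built from those observations.

2. **A better estimator.** Four linearized passes per path give sampling error $CV_\alpha(r)/Q$ (Theorem 4.2). The factor $V_\alpha(r)$ has order $r^{1-2\alpha}$ for $\alpha<1/2$, order $\log^2r$ for $\alpha=1/2$, and order $1$ for $\alpha>1/2$. It is also bounded when $k$ is fixed, whatever $d$ and $N$ are.

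3. **Arbitrary queries.** For $\alpha\le1/2$, large $r$ and $r\le Q\le r^p$ with $p$ fixed, the rate $V_\alpha(r)/Q$ is minimax optimal (Theorem 5.5). The bound covers antithetic sampling, common random numbers, quasi-Monte Carlo and multilevel methods. Without time regularity ($\alpha=0$) and with $d,k\ge N$, the rate $N/Q$ of [3] is therefore optimal up to a constant in this range.

If the time discretization error is $\mathcal O(N^{-\alpha})$, these results give the following minimax mean square errors over all dimensions (Theorem 5.6).

| | $0<\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha\le1$ |
|---|---|---|---|
| Fresh paths, up to $\log^3Q$ | $Q^{-2\alpha/(1+2\alpha)}$ | $Q^{-1/2}$ | $Q^{-2\alpha/(1+2\alpha)}$ |
| Arbitrary queries | $Q^{-2\alpha}$ | $Q^{-1}\log^2Q$ | $Q^{-1-o(1)}$ |

The hard examples have dimension growing with $Q$. We claim no lower bound in fixed dimension.

Several lower bounds are known for neighbouring problems. Javeed and Milz [5] treat particular sampling rules in Bellman recursions. Geiersbach, Pflug and Uihlein [6] find the minimax rate for Lipschitz stochastic gradients in fixed stochastic dimension. Park, Jang and Chen [7] bound the dependence on the condition number in Gaussian variational inference. A threshold at smoothness $1/2$ is familiar from parametric integration [8], where a query reveals the integrand at one parameter value. Here a single query carries information about all $N$ time steps, so a different argument is needed.

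Our estimator combines known tools: second-order adjoints [9, 10], pathwise Hessians at a random time [11], and randomized multilevel sampling [8, 12]. Lemma 3.1 uses the triangular treatment of symmetric matrices from [13] and a separation argument in the style of the noncommutative Grothendieck inequality [14]. For the lower bounds, we build terminal costs whose derivatives can be simulated by a few products with one hidden Gaussian matrix. The repeated tensor factor in Section 5.3 is inspired by the Schur product technique for quadrature [15]. Conditioning on adaptive products is standard in matrix-vector lower bounds [16, 17].

Section 2 describes the problem and the admissible methods. Section 3 gives the algorithm, and Section 4 proves its convergence. Section 5 constructs the hard examples. Two auxiliary proofs are in the Appendix.

## 2 The SOC Problem and the SMP

Let $W$ be a scalar Brownian motion. For deterministic $u\in L^2([0,1];\mathbb R^k)$, consider
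$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,u_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,$$
$$J(u)=\mathbb E\Big[\int_0^1f(t,X_t,u_t)\,dt+g(X_1)\Big].$$
Vectors carry the Euclidean norm, matrices and derivatives the operator norm, and controls the $L^2$ norm. We write $\|\cdot\|_F$ for the Frobenius norm.

Let $t_n=nh$, and let $\mathcal U^N$ be the step functions on this mesh. Write $b_n,f_n$ for the coefficients at $(t_n,X_n,u_n)$, and put $s_n=\sigma(t_n,u_n)$. The Euler problem is
$$X_{n+1}=X_n+hb_n+s_n\Delta W_n,\qquad J_N(u)=\mathbb E\Big[h\sum_{n=0}^{N-1}f_n+g(X_N)\Big].$$
Fix $L\ge13$, $0<\lambda\le1/2$ and $\alpha\in[0,1]$.

**Assumption 1.** The functions $b,\sigma,f,g$ are measurable and are $C^2$ in $(x,u)$. The following are bounded by $L$, uniformly in $t$: all second derivatives; the first derivatives of $b$ and $\sigma$; $|\sigma|$ and $|x_0|$; and the values and first derivatives of $b,f,g$ at $(x,u)=0$.

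**Assumption 2.** $J_N$ is $\lambda$-strongly convex on $\mathcal U^N$. Its minimizer is denoted by $u^{*,N}$.

**Assumption 3.** We have $|\sigma(t,u)-\sigma(t',u)|\le L|t-t'|^\alpha$, and $u^{*,N}$ belongs to
$$\mathcal K=\{u\in\mathcal U^N:\ |u_n|\le L,\ \ |u_n-u_m|\le L|t_n-t_m|^\alpha\text{ for all }n,m\}.$$

Let $\mathcal P_\alpha(N,d,k)$ be the class of such problems. Let $\mathcal P_\alpha$ consist of the problems, in any dimensions, that satisfy these assumptions for every $N$ and for which $J$ has a unique minimizer $u^*$ with
$$\|u^{*,N}-u^*\|\le LN^{-\alpha}.\tag{2.1}$$
The case $\alpha=1$ corresponds to the first-order accuracy that [3] derives from additional smoothness. Constants $c,C$ depend only on $L,\lambda,\alpha$ and, where it appears, $p$.

### 2.1 The adjoint recursions

Put $A_n=I+h\partial_xb_n$ and $B_n=\partial_u\sigma(t_n,u_n)$. Along each path define
$$Y_N=\nabla g(X_N),\qquad Y_n=A_n^\top Y_{n+1}+h\nabla_xf_n,$$
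$$P_N=\nabla^2g(X_N),\qquad P_n=A_n^\top P_{n+1}A_n+h\nabla_x^2(y\cdot b_n+f_n)\big|_{y=Y_{n+1}}.$$

**Proposition 2.1.** Let Assumption 1 hold, let $u\in\mathcal K$, and put $\Xi=1+\max_n|X_n|$. Then
$$\mathbb E\,\Xi^4\le C,\qquad|Y_n|+\|P_n\|\le C\Xi,\qquad\|P_n-P_m\|\le C\Xi|t_n-t_m|.$$
Moreover, $\mathbb E[Y_{n+1}\Delta W_n]/h=\mathbb E[P_{n+1}]s_n$ and
$$J_N'(u)_n=\mathbb E\big[\partial_ub_n^\top Y_{n+1}+\nabla_uf_n+B_n^\top P_{n+1}s_n\big].\tag{2.2}$$

The proof is in the Appendix.

A product $P_nv$ can be computed without forming $P_n$. Set $v_n=v$ and $v_{m+1}=A_mv_m$, compute $P_Nv_N=\nabla^2g(X_N)v_N$, and use the recursion for $P_m$ to obtain $P_mv_m$ from $P_{m+1}v_{m+1}$. We call this a *tangent pass*. It uses one Hessian-vector product of $g$ and $\mathcal O(N)$ directional derivatives of the other coefficients.

### 2.2 Admissible methods

A *method with $Q$ queries* is a measurable, randomized, adaptive procedure that knows $b,\sigma,f,x_0$ completely. At most $Q$ times, it chooses $(x,v)$ and receives
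$$g(x),\qquad\nabla g(x),\qquad\nabla^2g(x)v.$$
It then returns a control $\hat u$. All other computation is free.

A method is *sample-wise* if it fixes a mesh $N$ in advance, returns an element of $\mathcal U^N$, and queries only as follows. It chooses a control, simulates the Euler scheme with fresh Brownian increments, and observes those increments, $g(X_N)$ and $\nabla g(X_N)$. With the Euler forward scheme, both algorithms of [3] are sample-wise with $Q=MK$.

## 3 The Two Estimators

By (2.2), an unbiased gradient estimate is
$$\mathcal G_n=\partial_ub_n^\top Y_{n+1}+\nabla_uf_n+\widehat Z_n,$$
provided $\mathbb E\widehat Z_n=B_n^\top\mathbb E[P_{n+1}]s_n$.

**The sample-wise estimator** of [2, 3] is $\widehat Z_n=B_n^\top Y_{n+1}\Delta W_n/h$.

The second estimator needs the following lemma, proved in the Appendix. Its bound does not involve $d$.

**Lemma 3.1.** Let $C_1,\dots,C_m$ be symmetric $d\times d$ matrices. There are a covariance $\rho$ and matrices $U_j$, depending measurably on the $C_j$ alone, such that for $v\sim\mathcal N(0,\rho)$ and every symmetric $H$,
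$$\mathbb E\langle Hv,U_jv\rangle=\operatorname{tr}(HC_j),\qquad\sum_j\operatorname{Var}\langle Hv,U_jv\rangle\le10\|H\|^2\sum_j\|C_j\|_F^2.$$

For $0\le l\le\lceil\log_2N\rceil$, the *cells of level $l$* are the nonempty sets $\{0\le n<N:t_n\in[j2^{-l},(j+1)2^{-l})\}$. Cells of different levels are regarded as distinct, and those of the last level are singletons. For a sequence $(a_n)$ and a cell $I$ with parent $I'$, put $\Delta_Ia=a_{\min I}-a_{\min I'}$. At level $0$ put $\Delta_Ia=a_0$. Then $a_n=\sum_{I\ni n}\Delta_Ia$.

Let $r=\min\{N,d,k\}$ and $l_r=\lceil\log_2r\rceil$. Set $\bar s_n=s_{\min I}$, where $I$ is the cell of level $l_r$ containing $n$. With $\tilde s_n=s_n-\bar s_n$ and $H_n=P_{n+1}$,
$$B_n^\top H_ns_n=\sum_{I\ni n}B_n^\top\Delta_I(H\bar s)+\sum_{I\ni n}B_n^\top(\Delta_IH)\tilde s_n.\tag{3.1}$$
Put $\omega_l=2^{-\alpha l}$ for $l\le l_r$, and $\omega_l=2^{-l}$ for $l>l_r$.

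**The tangent estimator** is the sum of two terms, randomized independently of the path. Below, $l$ is the level of $I$.

(a) Draw a cell $I$ with probability $\pi_I\propto\omega_l2^{-l/2}$. Return $\mathbf 1_{n\in I}\,\pi_I^{-1}B_n^\top\Delta_I(H\bar s)$.

(b) Draw a cell $I$ with probability $\pi_I'\propto2^{-3l/2}$. For $n\in I$ and $i\le k$, let $C_{n,i}$ be the symmetric part of $(B_n)_{\cdot i}\,\tilde s_n^\top$. Apply Lemma 3.1 to this family, draw $v$, and return the vector with coordinates $\mathbf 1_{n\in I}\,(\pi_I')^{-1}\langle(\Delta_IH)v,U_{n,i}v\rangle$.

Each term takes at most two tangent passes. Thus one path uses at most five queries.

**Algorithm 1.** Set $u^0=0$. For $j=0,\dots,K-1$:

1. Simulate $M$ independent paths under $u^j$.
2. Average their gradient estimates to obtain $\overline{\mathcal G}^j$.
3. Let $u^{j+1}$ be the projection of $u^j-\overline{\mathcal G}^j/(\lambda(j+1))$ onto $\mathcal K$.

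Return $u^K$.

**Remark.** Finding $\rho$ and $U_j$ is a convex problem that needs no queries, and we do not count its arithmetic cost. Running the construction with $r=N$ removes term (b) and gives the factor $V_\alpha(N)$, which is already bounded when $\alpha>1/2$.

## 4 Proof of Convergence

Let $V=N$ for the sample-wise estimator and $V=V_\alpha(r)$ for the tangent estimator.

**Lemma 4.1.** Under Assumptions 1–3, for $u\in\mathcal K$ we have $\mathbb E\mathcal G=J_N'(u)$ and $\mathbb E\|\mathcal G\|^2\le CV$.

*Proof.* Unbiasedness follows from Proposition 2.1, (3.1) and Lemma 3.1. The first two terms of $\mathcal G_n$ are at most $C\Xi$. For the sample-wise estimator, Cauchy–Schwarz gives $\mathbb E|\widehat Z_n|^2\le C/h$.

For the tangent estimator, condition on the path. Since $u\in\mathcal K$, we have $|s_n-s_m|\le C|t_n-t_m|^\alpha$. If $l>l_r$, then $\bar s$ is constant on the parent of any cell of level $l$. Hence, for every cell $I$ of level $l$,
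$$|\Delta_I(H\bar s)|\le C\Xi\omega_l,\qquad\|\Delta_IH\|\le C\Xi2^{-l}.$$
Each level has at most $2^l$ cells, and their values of $h|I|$ sum to one. The second moment of term (a) is therefore at most
$$C\Xi^2\sum_I\pi_I^{-1}h|I|\omega_l^2\le C\Xi^2\Big(\sum_l\omega_l2^{l/2}\Big)^2\le C\Xi^2V_\alpha(r).$$

If $r=N$, then $\tilde s=0$ and term (b) vanishes. Otherwise $|\tilde s_n|\le Cr^{-\alpha}$ and $\|B_n\|_F^2\le L^2r$. It follows that
$$\sum_{n\in I}\sum_i\|C_{n,i}\|_F^2\le C|I|r^{1-2\alpha},\qquad|B_n^\top(\Delta_IH)\tilde s_n|^2\le C\Xi^24^{-l}r^{-2\alpha}.$$
These control the variances and squared means in Lemma 3.1. Since $\pi_I'\ge2^{-3l/2}/4$, the second moment of term (b) is at most
$$C\Xi^2r^{1-2\alpha}\sum_l2^{3l/2}4^{-l}\le C\Xi^2r^{1-2\alpha}\le C\Xi^2V_\alpha(r).$$
Taking expectations completes the proof. ∎

**Theorem 4.2.** On $\mathcal P_\alpha(N,d,k)$, Algorithm 1 satisfies
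$$\mathbb E\|u^K-u^{*,N}\|^2\le\frac CK\Big(1+\frac VM\Big).$$
In particular, $Q$ queries give error $CN/Q$ with the sample-wise estimator and $CV_\alpha(r)/Q$ with the tangent estimator.

*Proof.* By (2.2), $\|J_N'\|\le C$ on $\mathcal K$. So the conditional second moment of $\overline{\mathcal G}^j$ is at most $C_1:=C(1+V/M)$. Let $a_j=\mathbb E\|u^j-u^{*,N}\|^2$. The projection is nonexpansive and fixes $u^{*,N}$, so strong convexity gives
$$a_{j+1}\le\Big(1-\frac2{j+1}\Big)a_j+\frac{C_1}{\lambda^2(j+1)^2}.$$
Induction yields $a_j\le C_1/(\lambda^2j)$ for $j\ge1$. For the last assertion take $M=1$. ∎

## 5 Hard Examples and Lower Bounds

### 5.1 A common family of examples

In any dimension, let $\phi(z)=z/\sqrt{1+|z|^2}$. Direct differentiation gives
$$|\phi(z)|\le\min\{1,|z|\},\qquad(1+|z|^2)^{-3/2}I\preceq\phi'(z)\preceq I,\qquad\|\phi''\|\le3.$$
If $\zeta$ has independent centered Gaussian coordinates and $\mathbb E|\zeta|^2\le1$, then sign symmetry and Jensen's inequality give
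$$\mathbb E\phi'(\zeta)=\operatorname{diag}(\kappa_j),\qquad\tfrac18\le\kappa_j^2\le1.\tag{5.1}$$

Our examples have
$$x_0=0,\quad b=0,\quad f=\tfrac12|u|^2,\quad\sigma(t,u)=(\phi(u),s(t)),\quad s(t)=\big(\sqrt{\nu_j}\,e_j(t)\big)_{j\le j_0},$$
where $e_j(t)=\sqrt2\cos(2\pi jt)$ and $j_0<N/2$. Any additional state coordinates stay constant, and additional control coordinates enter only through $f$. We require
$$\sum_j\nu_j\min\{1,jy\}^2\le2y^{2\alpha}\qquad(0<y\le1).\tag{5.2}$$
This gives $|s|\le2$ and $|s(t)-s(t')|\le4\pi|t-t'|^\alpha$.

We treat the two targets together. Let $u^\circ$ denote either $u^*$ or $u^{*,N}$. In the second case, replace $s$ and $e_j$ in the formulas below by their step versions on the mesh. The $e_j$ are orthonormal in both cases. Hence the uncontrolled coordinates of the terminal state are independent $\mathcal N(0,\nu_j)$ variables.

Let $\xi$ denote the controlled block of the state. Put
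$$F_0(t)=\sum_j\sqrt{\nu_j}\,e_j(t)\,\mathbb E\big[\partial_j\nabla_\xi g(X_1)\big],\tag{5.3}$$
where $X_1$ is the terminal state for $u=0$ and $\partial_j$ differentiates in the $j$th uncontrolled coordinate. Write $\|g\|_{C^2}$ for the supremum of the norms of the derivatives of order at most two. Fix $\delta=10^{-6}$.

**Lemma 5.1.** If (5.2) holds and $\|g\|_{C^2}\le\delta$, then the problem belongs to $\mathcal P_\alpha$ and $\|u^\circ+F_0\|\le20\delta\|F_0\|$.

*Proof.* Allow any measurable $s$ with $|s|\le2$. By Gaussian integration by parts, the functional $\sigma\mapsto\mathbb Eg(\int\sigma\,dW)$ on $L^2$ has gradient $t\mapsto\bar H\sigma_t$, where $\bar H=\mathbb E\nabla^2g(\int\sigma\,dW)$. By the Itô isometry, this gradient is $\delta$-Lipschitz. Thus
$$J'(u)=u+F_s(u),\qquad F_s(u)_t=\phi'(u_t)\,[\bar H\sigma_t]_\xi,\qquad F_s(0)=F_0.$$
Since $|\sigma_t|\le3$ and $\|\phi''\|\le3$,
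$$\|F_s(u)-F_{s'}(u')\|\le10\delta\|u-u'\|+\delta\|s-s'\|.$$
For fixed $\bar H$, the same inequality holds pointwise.

Therefore $J$ is $\frac12$-strongly convex, and its minimizer solves $u=-F_s(u)$. This minimizer is $2\delta$-Lipschitz as a function of $s\in L^2$, and it has a version satisfying
$$|u_t|\le3\delta,\qquad|u_t-u_{t'}|\le2\delta|s(t)-s(t')|.$$
For the step version of $s$ on any mesh, the minimizer is consequently a step function and equals the Euler minimizer. This proves Assumptions 2 and 3 and (2.1), while Assumption 1 is immediate. Finally, $\|u^\circ\|\le2\|F_0\|$ and $\|u^\circ+F_0\|\le10\delta\|u^\circ\|$. ∎

We will draw $g$ at random. The *transcript* consists of the method's randomness and all information given to it.

**Lemma 5.2.** Let (5.2) hold. Suppose that $\mathbb P(\|g\|_{C^2}>\delta)\le\delta$ and that $F_0=S+S'$, where
$$\mathbb E\|S\|^2\le\mathcal E,\qquad\mathbb E\|S'\|^2\le\delta\mathcal E.$$
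Suppose also that $S$ is Gaussian given the transcript, and that its conditional covariance has trace at least $\mathcal E/48$ with probability at least $1/2$. Then some $g$ with $\|g\|_{C^2}\le\delta$ satisfies $\mathbb E\|\hat u-u^\circ\|^2\ge10^{-4}\mathcal E$.

*Proof.* A Gaussian vector $Z$ with any mean satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Z\|^2\ge\frac12\mathbb E\|Z\|^2)\ge1/12$. Applying this conditionally to $Z=\hat u+S$, we obtain
$$\mathbb P\big(\|\hat u+S\|\ge0.1\sqrt{\mathcal E}\big)\ge1/24.$$
By Markov's inequality, outside an event of probability $0.02+\delta$ we have
$$\|S\|\le10\sqrt{\mathcal E},\qquad\|S'\|\le0.01\sqrt{\mathcal E},\qquad\|g\|_{C^2}\le\delta.$$
Lemma 5.1 then gives $\|u^\circ+S\|\le0.02\sqrt{\mathcal E}$. So, with probability at least $0.02$, both $\|g\|_{C^2}\le\delta$ and $\|\hat u-u^\circ\|\ge0.08\sqrt{\mathcal E}$. The claim follows by averaging over $g$. ∎

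**Lemma 5.3.** Let $(\Theta,\mathbf A)$ be jointly Gaussian and independent of the method's randomness. Suppose the method observes products $\mathbf A^\top a$ and $\mathbf Aa'$ for finitely many adaptively chosen vectors. Let $\Pi$ and $\Pi'$ project onto the spans of the vectors $a$ and $a'$, respectively. Given the transcript, the law of $(\Theta,\mathbf A)$ is obtained by treating $\Pi,\Pi'$ as fixed and conditioning on
$$\mathcal R\mathbf A=\mathbf A-(I-\Pi)\mathbf A(I-\Pi').$$

*Proof.* Given the past, the next vector is a constant. Each step therefore conditions a Gaussian law on a fixed linear map. By induction, the result is the same as if all vectors had been fixed beforehand. For fixed vectors, the products determine $\mathcal R\mathbf A$ and are determined by it. ∎

We also use two standard Gaussian inequalities [18, Chapter 3]. For a standard Gaussian tensor $G\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_m}$, the Sudakov–Fernique inequality gives
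$$\mathbb E\sup_{|a_i|\le1}\langle G,a_1\otimes\cdots\otimes a_m\rangle\le\sum_i\sqrt{n_i}.\tag{5.4}$$
For a standard Gaussian matrix $G$ with $n$ rows, a bounded set $\mathcal T$, and a standard Gaussian vector $\gamma$, Chevet's inequality gives
$$\mathbb E\sup_{z\in\mathcal T}|Gz|\le\sqrt n\,\sup_{z\in\mathcal T}|z|+\mathbb E\sup_{z\in\mathcal T}\langle\gamma,z\rangle.\tag{5.5}$$

In both examples the state is $x=(\xi,\eta,\zeta)$. The block $\eta$ carries the first $q$ frequencies and $\zeta$ carries the rest. The terminal cost is
$$g(x)=a\vartheta^2\,\Gamma(x/\vartheta),\qquad0<\vartheta\le1.$$
Thus $\|g\|_{C^2}\le a\|\Gamma\|_{C^2}$ and $\nabla^2g(x)=a\nabla^2\Gamma(x/\vartheta)$. From now on, $(\xi,\eta,\zeta)$ denotes the rescaled variable $x/\vartheta$.

### 5.2 Example 1, sample-wise methods

**Theorem 5.4.** Let $Q$ be sufficiently large, $N\ge25\log Q$ and $d,k\ge3Q$. For every sample-wise method on mesh $N$ with $Q$ queries, some problem in $\mathcal P_\alpha\cap\mathcal P_\alpha(N,d,k)$ satisfies
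$$\mathbb E\|\hat u-u^\circ\|^2\ge c\,\frac{\min\{N,Q^{1/(1+2\alpha)}\}}{Q\log^3Q}.$$

*Proof.* **Step 1: construction.** Put
$$q=\lceil4\log Q\rceil,\qquad R=\big\lfloor\min\{N,Q^{1/(1+2\alpha)}\}/5\big\rfloor,\qquad\vartheta^2=q^{-3}.$$
Then $q\le R$ and $j_0:=q+R<N/2$. Take $\xi\in\mathbb R^{2Q}$, $\eta\in\mathbb R^q$ and $\zeta\in\mathbb R^R$. Set $\nu_j=\vartheta^2$ for $j\le q$, and $\nu_j=\vartheta^2/(16Q)$ otherwise. We have $\sum_j\nu_jj^{2\alpha}\le1+\frac14$, which implies (5.2).

The terminal blocks are $\eta\sim\mathcal N(0,I_q)$ and $\zeta\sim\mathcal N(0,I_R/(16Q))$. With independent standard Gaussian matrices $G$ and $\Theta$, define
$$\psi(\eta)=\bigotimes_{j=1}^q(\cos\eta_j,\sin\eta_j),\qquad\Gamma=\big\langle\phi(\xi),\,G\psi(\eta)+\Theta\phi(\zeta)\big\rangle.$$

Let $\mathcal T$ consist of all vectors $\psi(\eta)$, $\partial_v\psi(\eta)$ and $\partial_v^2\psi(\eta)$ with $|v|\le1$. At each point, the tensors $\psi$, $\partial_i\psi$ and $\partial_i\partial_j\psi$ $(i<j)$ are orthonormal, and $\partial_i^2\psi=-\psi$. Hence elements of $\mathcal T$ have norm at most $\sqrt3$. Each is a combination of unit product tensors with total absolute weight at most $q$. By (5.4) and (5.5),
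$$\mathbb E\|\Gamma\|_{C^2}\le C\,\mathbb E\Big[\sup_{z\in\mathcal T}|Gz|+\|\Theta\|\Big]\le C(\sqrt Q+q^2)\le C\sqrt Q.$$
Taking $a=c_1/\sqrt Q$ with $c_1$ small gives $\mathbb P(\|g\|_{C^2}>\delta)\le\delta$.

**Step 2: the gradient.** By (5.1) and (5.3), $F_0=S+S'$ with
$$S=\frac{a\vartheta}{4\sqrt Q}\sum_{j\le R}\kappa_je_{q+j}\,\Theta_{\cdot j},\qquad S'=a\vartheta\sum_{j\le q}e_j\,G\,\mathbb E[\partial_j\psi(\eta)].$$
Put $\mathcal E=a^2\vartheta^2R/8$. Then $\mathbb E\|S\|^2\le\mathcal E$. Since $|\mathbb E\partial_j\psi|^2=e^{-q}$,
$$\mathbb E\|S'\|^2=2Qa^2\vartheta^2qe^{-q}\le16Q^{-3}\mathcal E\le\delta\mathcal E.$$

**Step 3: what the method learns.** The blocks $(\eta^i,\zeta^i)$ of the $Q$ terminal states do not depend on the controls, and they are independent across paths. Give the method all Brownian increments in advance. Put $\mathbf A=[G\ \ \Theta]$. The answer to query $i$ is determined by
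$$\mathbf A^\top\phi(\xi^i)\qquad\text{and}\qquad\mathbf A\binom{\psi(\eta^i)}{\phi(\zeta^i)},$$
so we reveal these products.

Let $\Psi$ and $\Phi$ have columns $\psi(\eta^i)$ and $\phi(\zeta^i)$. The Gram matrix $\Psi^\top\Psi$ has unit diagonal. Its other entries have second moment $((1+e^{-4})/2)^q\le Q^{-2.6}$, so $\mathbb E\|\Psi^\top\Psi-I\|_F^2\le Q^{-0.6}$. Also $\mathbb E\|\Phi\|_F^2\le R/16$. For large $Q$, with probability at least $1/2$,
$$\Psi^\top\Psi\succeq I/2\qquad\text{and}\qquad\|\Phi\|_F^2\le R/4.$$
On this event, the diagonal entries of $\Pi'$ corresponding to the columns of $\Theta$ sum to
$$\operatorname{tr}\big[\Phi(\Psi^\top\Psi+\Phi^\top\Phi)^{-1}\Phi^\top\big]\le R/2.$$

By Lemma 5.3, the conditional variance of $\mathbf A_{ij}$ is $(1-\Pi_{ii})(1-\Pi'_{jj})$. Since $\operatorname{rank}\Pi\le Q$, the conditional variances of the entries of $\Theta$ sum to at least $QR/2$. The conditional covariance of $S$ thus has trace at least
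$$\frac{a^2\vartheta^2}{16Q}\cdot\frac18\cdot\frac{QR}2=\frac{\mathcal E}{32}.$$
Lemma 5.2 applies, and $\mathcal E=c_1^2R/(8Qq^3)$. ∎

The proof uses only the law of the uncontrolled blocks. It therefore applies unchanged when the paths are simulated exactly.

### 5.3 Example 2, arbitrary methods

Example 1 can be attacked by varying $\zeta$ while holding $\eta$ fixed. We now let the random mask multiply the $\zeta$ block as well, so that choosing the query points does not remove it.

**Theorem 5.5.** Fix an integer $p\ge1$. Let $r=\min\{N,d,k\}$ be sufficiently large and let $r\le Q\le r^p$. For every method with $Q$ queries, some problem in $\mathcal P_\alpha\cap\mathcal P_\alpha(N,d,k)$ satisfies
$$\mathbb E\|\hat u-u^\circ\|^2\ge\frac cQ\begin{cases}r^{1-2\alpha},&\alpha\ne1/2,\\ \log^2r,&\alpha=1/2.\end{cases}$$
In particular, the error is at least $cV_\alpha(r)/Q$ when $\alpha\le1/2$.

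*Proof.* **Step 1: frequencies.** Put $m=3p+3$ and $q=mw$, where
$$w=\lfloor r/(6m)\rfloor,\quad R=2q\quad(\alpha\ne\tfrac12),\qquad\qquad w=\lfloor\sqrt r/(2m)\rfloor,\quad R=q^2\quad(\alpha=\tfrac12).$$
For large $r$ we have $R\le r/3$ and $w\ge r^{1/3}$. Hence $D:=w^m\ge rQ$. Take $j_0=R$, $\xi\in\mathbb R^R$, and
$$\nu_j=\max\{j,q\}^{-1-2\alpha},\qquad\vartheta=q^{-\alpha},\qquad\Lambda=\sum_{q<j\le R}\sqrt{\nu_j}.$$

If $\alpha\ne1/2$, then $\sum_j\nu_jj^{2\alpha}\le R/q=2$. If $\alpha=1/2$, then $\sum_j\min\{j^{-2},y^2\}\le2y$. So (5.2) holds in both cases. Moreover, $\Lambda^2\ge cr^{1-2\alpha}$ in the first case and $\Lambda^2\ge c\log^2r$ in the second. It suffices to prove the lower bound $c\Lambda^2/Q$.

The rescaled terminal blocks satisfy $\eta\sim\mathcal N(0,I_q/q)$ and $\mathbb E|\zeta|^2\le1$. We index the coordinates of $\zeta$ by $q<j\le R$.

**Step 2: the terminal cost.** Split $\eta$ into blocks $\eta^1,\dots,\eta^m\in\mathbb R^w$, and put
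$$\psi(\eta)=\phi(\eta^1)\otimes\cdots\otimes\phi(\eta^m)\in\mathbb R^D.$$
By independence and rotation invariance,
$$\mathbb E[\psi\psi^\top]=\frac{\beta^m}DI_D,\qquad\beta=\mathbb E|\phi(\eta^1)|^2\ge\mathbb E|\eta^1|^2-\mathbb E|\eta^1|^4\ge\frac1m-\frac3{m^2}\ge\frac1{2m}.$$

Let $G$ be a standard Gaussian $RD\times(R-q)D$ matrix. Independently, let $\Theta$ be an $R\times(R-q)$ matrix with independent entries
$$\Theta_{ij}\sim\mathcal N(0,\tau_j^2),\qquad\tau_j^{-2}=1+Q\sqrt{\nu_j}/\Lambda.$$
Define
$$\mathbf A=G+\Theta\otimes I_D,\qquad\Gamma=\big\langle\phi(\xi)\otimes\psi(\eta),\ \mathbf A\big(\phi(\zeta)\otimes\psi(\eta)\big)\big\rangle.$$

The function $\Gamma$ is a multilinear form in $2m+2$ copies of $\phi$, each of dimension at most $R$. By (5.4), the part due to $G$ has expected multilinear norm at most $(2m+2)\sqrt R$. The remaining part has norm at most $\|\Theta\|$, and $\mathbb E\|\Theta\|\le2\sqrt R$ because $\tau_j\le1$. The product rule gives $\mathbb E\|\Gamma\|_{C^2}\le C\sqrt R$. Taking $a=c_1/\sqrt R$ with $c_1$ small gives $\mathbb P(\|g\|_{C^2}>\delta)\le\delta$.

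**Step 3: the gradient.** In (5.3), the terms with $j\le q$ vanish because $\zeta$ is independent of $\eta$ and $\mathbb E\phi(\zeta)=0$. For $j>q$, at $\xi=0$,
$$\mathbb E[\partial_{\zeta_j}\partial_{\xi_i}\Gamma]=\kappa_j\beta^m(\Theta_{ij}+\bar G_{ij}),\qquad\bar G_{ij}=\frac1D\sum_{n=1}^DG_{(i,n),(j,n)}\sim\mathcal N(0,1/D).$$
Thus $F_0=S+S'$, where
$$S=a\beta^m\sum_{q<j\le R}\kappa_j\sqrt{\nu_j}\,e_j\,\Theta_{\cdot j}$$
and $S'$ is the same expression with $\bar G$ in place of $\Theta$.

Put $\mathcal E=a^2\beta^{2m}R\Lambda^2/Q$. We have $\sum_{j>q}\nu_j\tau_j^2\le\Lambda^2/Q$ and $\sum_{j>q}\nu_j\le\Lambda^2$. Therefore
$$\mathbb E\|S\|^2\le\mathcal E,\qquad\mathbb E\|S'\|^2\le\mathcal EQ/D\le\mathcal E/r\le\delta\mathcal E.$$

**Step 4: what the method learns.** Write $\Gamma=\langle\chi,\mathbf A\chi'\rangle$, where $\chi=\phi(\xi)\otimes\psi(\eta)$ and $\chi'=\phi(\zeta)\otimes\psi(\eta)$ are known functions. By the product rule, $\Gamma$, $\nabla\Gamma$ and $\nabla^2\Gamma\,v$ at any point are determined by
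$$\mathbf A^\top\chi,\qquad\mathbf A^\top\partial_v\chi,\qquad\mathbf A\chi',\qquad\mathbf A\,\partial_v\chi'.$$
We reveal these four products at each query. Then $\Pi$ and $\Pi'$ have rank at most $2Q$.

The map $\mathcal R$ of Lemma 5.3 is an orthogonal projection for the Frobenius inner product. The observation is $\mathcal R(\Theta\otimes I_D)+\mathcal RG$, and $\mathcal RG$ is standard Gaussian on the range of $\mathcal R$. Hence $\Theta$ is conditionally Gaussian. Writing $E_{ij}$ for the matrix units, the diagonal entries of its conditional precision matrix are
$$\tau_j^{-2}+\|\mathcal R(E_{ij}\otimes I_D)\|_F^2.$$
Since $\mathcal RT=\Pi T+(I-\Pi)T\Pi'$ is an orthogonal decomposition,
$$\|\mathcal R(E_{ij}\otimes I_D)\|_F^2\le\mu_i+\mu_j',\qquad\mu_i=\operatorname{tr}[\Pi(E_{ii}\otimes I_D)],\quad\mu_j'=\operatorname{tr}[\Pi'(E_{jj}\otimes I_D)].$$
These weights satisfy $\sum_i\mu_i\le2Q$ and $\sum_j\mu_j'\le2Q$. Also $\sum_j\tau_j^{-2}\le R+Q\le2Q$.

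A positive definite matrix $T$ satisfies $(T^{-1})_{nn}\ge1/T_{nn}$. Together with Cauchy–Schwarz, this gives, for every transcript,
$$\sum_{i,j}\nu_j\operatorname{Var}(\Theta_{ij}\mid\text{transcript})\ge\sum_{i,j}\frac{\nu_j}{\tau_j^{-2}+\mu_i+\mu_j'}\ge\frac{(R\Lambda)^2}{6RQ}.$$
By (5.1), the conditional covariance of $S$ has trace at least $\mathcal E/48$. Lemma 5.2 applies, and $\mathcal E=c_1^2\beta^{2m}\Lambda^2/Q\ge c\Lambda^2/Q$. ∎

### 5.4 The minimax rates

Theorems 4.2 and 5.5 determine the minimax sampling error on a fixed mesh when $\alpha\le1/2$, in the stated range of $Q$. We now allow the mesh to be chosen. Let $\mathfrak e(Q)$ be the infimum, over methods with $Q$ queries, of $\sup_{\mathcal P_\alpha}\mathbb E\|\hat u-u^*\|^2$. Let $\mathfrak e_{\rm sw}(Q)$ be the same infimum over sample-wise methods.

**Theorem 5.6.** For $0<\alpha\le1$ and large $Q$,
$$c\,\frac{Q^{-2\alpha/(1+2\alpha)}}{\log^3Q}\le\mathfrak e_{\rm sw}(Q)\le C\,Q^{-2\alpha/(1+2\alpha)}.$$
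Moreover,

1. $\mathfrak e(Q)\asymp Q^{-2\alpha}$ if $\alpha<1/2$;
2. $\mathfrak e(Q)\asymp Q^{-1}\log^2Q$ if $\alpha=1/2$;
3. $cQ^{-1-1/p}\le\mathfrak e(Q)\le CQ^{-1}$ if $\alpha>1/2$, for every fixed integer $p\ge1$.

*Proof.* For the upper bounds, combine Theorem 4.2 with (2.1). Use $N=\lceil Q^{1/(1+2\alpha)}\rceil$ for the sample-wise estimator and $N=Q$ for the tangent estimator.

For the lower bounds on $\mathfrak e$, apply Theorem 5.5 with $r=Q$ if $\alpha\le1/2$, and with $r=\lceil Q^{1/p}\rceil$ otherwise.

For $\mathfrak e_{\rm sw}$, Theorem 5.4 applies when the method's mesh satisfies $N\ge Q^{1/(1+2\alpha)}$. For a coarser mesh, take $b=\sigma=g=0$ and $f=\frac12|u-N^{-\alpha}\cos(2\pi Nt)|^2$. This problem belongs to $\mathcal P_\alpha$. Its optimal control is orthogonal to $\mathcal U^N$ and has squared norm $N^{-2\alpha}/2$, which gives the bound. ∎

## 6 Conclusion and Future Outlook

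For data that are Lipschitz in time, and with constants uniform in the dimension, the $\varepsilon^{-3}$ paths used in [3] are necessary up to logarithms for sample-wise methods. Tangent passes reduce the number of queries to $\mathcal O(\varepsilon^{-2})$, and this exponent is optimal. At Hölder exponent $1/2$ and below, even arbitrary queries must pay the factor $V_\alpha(r)$ in the range of Theorem 5.5.

We have not closed the $\log^3Q$ gap for sample-wise methods or the subpolynomial gap for $\alpha>1/2$. The upper bound also relies on the diffusion being independent of the state. Otherwise the pathwise Hessian need not be Lipschitz in time, and a different analysis is required.

## 7 Appendix

**Proof of Proposition 2.1.** Since $|b_n|\le C(1+|X_n|)$, the discrete Gronwall inequality gives
$$\Xi\le C\Big(1+\max_n\Big|\sum_{i<n}s_i\Delta W_i\Big|\Big).$$
The full sum is Gaussian with second moment at most $L^2$, so its fourth moment is at most $3L^4$. Doob's inequality yields $\mathbb E\Xi^4\le C$.

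We have $\|A_n-I\|\le Lh$ and $|\nabla g(X_N)|+|\nabla_xf_n|\le C\Xi$. Backward Gronwall estimates give first $|Y_n|\le C\Xi$ and then $\|P_n\|\le C\Xi$. The recursion for $P_n$ now shows that $\|P_n-P_{n+1}\|\le Ch\Xi$.

With the Brownian increments fixed, $Y_n$ and $P_n$ are the gradient and Hessian of $h\sum_{i\ge n}f_i+g(X_N)$ with respect to $X_n$. The derivative of the pathwise cost with respect to $u_n$ is therefore
$$h\,\partial_ub_n^\top Y_{n+1}+h\nabla_uf_n+B_n^\top Y_{n+1}\Delta W_n.$$
The moment bounds justify differentiation under the expectation. The variable $Y_{n+1}$ depends on $\Delta W_n$ only through $X_{n+1}$, with derivative $P_{n+1}s_n$. Gaussian integration by parts gives $\mathbb E[Y_{n+1}\Delta W_n]=h\,\mathbb E[P_{n+1}]s_n$. Dividing the derivative by $h$ gives the $L^2$ gradient (2.2). ∎

**Proof of Lemma 3.1.** Put $\Sigma=\sum_j\|C_j\|_F^2$. If $\Sigma=0$, take $U_j=0$. Otherwise, call $(\rho,T_1,\dots,T_m)$ admissible if $\rho\succ0$, $\operatorname{tr}\rho=1$ and $T_j+T_j^\top=2C_j$ for all $j$. Define
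$$\mathcal F(\rho,T)=\sum_jT_j\rho^{-1}T_j^\top.$$
This map is jointly convex in the semidefinite order, because
$$x^\top T_j\rho^{-1}T_j^\top x=\sup_y\,(2x^\top T_jy-y^\top\rho y).$$

We claim that $\mathcal F\prec5\Sigma I$ at some admissible point. Suppose not. The convex set of matrices dominating some value of $\mathcal F$ is then disjoint from the open convex set $\{S:S\prec5\Sigma I\}$. By separation, there is $\tau\succeq0$ with $\operatorname{tr}\tau=1$ and $\operatorname{tr}(\tau\mathcal F)\ge5\Sigma$ at every admissible point.

Choose $\rho=(\tau+I/d)/2$, and work in an eigenbasis with $\rho_1\ge\cdots\ge\rho_d$. Let $T_j$ be the lower triangular matrix with symmetric part $C_j$. Then $\|T_j\|_F^2\le2\|C_j\|_F^2$. Since $\tau\preceq2\rho$,
$$\operatorname{tr}(\tau\mathcal F)\le2\sum_j\sum_{a\ge b}\frac{\rho_a}{\rho_b}(T_j)_{ab}^2\le4\Sigma,$$
a contradiction. The claimed inequality is strict, so $\rho$ and $T_j-C_j$ may be taken rational. Choosing the first suitable point in a fixed enumeration makes the choice measurable.

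Set $U_j=T_j\rho^{-1}$. For symmetric $H$,
$$\mathbb E[v^\top HU_jv]=\operatorname{tr}(HT_j)=\operatorname{tr}(HC_j).$$
Finally,
$$\sum_j\operatorname{Var}(v^\top HU_jv)\le2\sum_j\|\rho^{1/2}HU_j\rho^{1/2}\|_F^2=2\operatorname{tr}(H\rho H\,\mathcal F)\le10\,\Sigma\,\|H\|^2.\qquad∎$$
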